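# Euthyna: The Optimal Trade-off among Computation, Communication and Byzantine Resilience in Distributed Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Redundant computation protects distributed training from Byzantine nodes, but exact recovery is expensive: tolerating $s$ adversaries at compression ratio $r_c$ requires redundancy $2s+r_c$. That bound concerns a single gradient sum. We determine the cost of training itself. Suppose that $N$ gradients are evaluated per iteration, that the gradient noise has a bounded $p$th moment, and that an omniscient adversary picks $s$ nodes anew after seeing each allocation. For strongly convex objectives, the optimal slowdown relative to fault-free, uncompressed SGD is
$$\Theta\big(r_c+s\,(s/N)^{1-2/p}\big).$$
The same Byzantine term is optimal for nonconvex objectives. Thus exact coding is order-optimal for training when only the variance is bounded, while for bounded noise the term $2s$ is replaced by $s^2/N$. The lower bounds allow arbitrary interaction and reuse of data. They are attained by Euthyna, a mechanism whose output is exactly unbiased under every attack.

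## 1 Introduction

Large models are commonly trained by $P$ compute nodes that send gradients to a parameter server (PS). Two obstacles appear as the cluster grows. Some nodes may be Byzantine and send arbitrary messages, and the traffic into the PS may dominate the running time.

Solon, due to Chen, Chen, Wang, Davidson and Dobriban [1], handles both with one code. Each gradient is computed by $r$ nodes, each node sends $d/r_c$ numbers instead of $d$, and the PS recovers the exact gradient sum despite $s$ adversaries. For a natural class of encoders, the least possible redundancy is $r=2s+r_c$. If a constant fraction of the cluster may be faulty, this removes essentially all parallel speedup.

However, the goal of training is a good model, and a mini-batch gradient is noisy even when it is computed exactly. The bound $2s+r_c$ does not cover algorithms that tolerate some error, ask follow-up questions, or recheck old data. This raises the question: ***what is the fundamental trade-off among computation, communication and Byzantine resilience for training?***

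We answer it for an adversary as strong as Solon's, which knows all the data and may choose different nodes for every allocation. With $N$ gradient evaluations per iteration and a bounded $p$th noise moment, $2\le p\le\infty$, the role of $2s+r_c$ is played by
$$\rho \triangleq r_c+s\,(s/N)^{1-2/p}. \tag{1}$$

**Example.** Let a quarter of the nodes be Byzantine, and let $r_c$ be constant. Exact recovery needs redundancy about $P/2$ for every batch size $B$. Now ask only that the error be no larger than the sampling noise. For bounded noise, the optimal redundancy is $\Theta(\sqrt P)$ when $B=P$, and $\Theta(1)$ when $B=P^2$. If only the variance is bounded, it stays $\Theta(P)$. ∎

**Contributions.**

1. A lower bound showing that every interactive training algorithm with Solon's regular encoders is slowed down by $\Omega(\rho)$ on strongly convex problems (Theorem 2). The Byzantine term holds for arbitrary encoders.
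2. A lower bound with the same Byzantine term for finding stationary points of smooth nonconvex functions (Theorem 3).
3. Euthyna, a mechanism that attains both bounds (Theorems 6 and 7). For one batch of bounded gradients, it has the optimal redundancy $\Theta(r_c+s/\sqrt B)$ (Corollary 8).

Section 2 reviews earlier work. Section 3 gives the model, the bounds and the mechanism, which is named after the audit of Athenian officials.

## 2 Related work

Draco [2] recovers the exact sum with redundancy $2s+1$. Solon [1] adds compression, building on the straggler codes of Ye and Abbe [3]. Interaction and gradient computations at the PS lower the redundancy of exact recovery to $s+1$ [4, 5], which is still linear in $s$.

Other methods give up exactness. Without shared data, an error of order $s/P$ times the noise of a single node is unavoidable [6]. Detox [7] uses small random groups, which requires the Byzantine set to be independent of the allocation. The schemes in [8, 9] use expanders and agreement graphs to limit how many gradients an omniscient adversary can corrupt. Li et al. [10] combine redundancy, compression and robust aggregation, and obtain convergence up to a residual error.

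The methods closest to Euthyna are the random checks of Gupta and Vaidya [11] and of Gorbunov et al. [12]. Both achieve a small overhead by finding and banning the members of a fixed Byzantine set. Banning does not help when the set changes, and Theorem 2 shows that a small overhead is then sometimes impossible. We are not aware of a published matching pair of bounds for training against such an adversary.

We use several known tools: committees [13], matchings in a graph of disputes [14], inverse-probability weighting [15], and random projections [16]. The nonconvex instance borrows the chain structure of [17] and the smooth noise switch of [18]. For $p=2$, the part of Theorem 3 that does not involve $s$ is due to [18]. The quantity $\eta^{1-1/p}$ is the familiar bias of robust mean estimation under contamination $\eta$ [19]. Here it appears with $\eta=s/N$, as a standard deviation that averages out over iterations.

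## 3 Euthyna

We first set up the model, then state the lower bounds, and finally construct the matching mechanism. All proofs are in Appendix A.

### 3.1 Preliminaries

**Basic notations.** Norms are Euclidean. The objective is $F(w)=\frac1n\sum_{i=1}^n\ell(w;x_i)$ with $w\in\mathbb R^d$. For some $p\in[2,\infty]$ we assume
$$\Big(\frac1n\sum_{i=1}^n\|\nabla\ell(w;x_i)-\nabla F(w)\|^p\Big)^{1/p}\le\sigma\qquad\text{for all }w, \tag{2}$$
where the left side is a maximum if $p=\infty$.

For a batch of gradients $g_1,\dots,g_B$, write $g(I)=\sum_{i\in I}g_i$ and $g=g([B])$. Let $\tau_m(v)$ be the sum of the $m$ largest values of $\|g_i-v\|^2$, or of all of them if $m>B$. Let $\tau_m=\inf_v\tau_m(v)$.

**Distributed learning.** There are $P$ nodes, and $1\le s\le(\frac12-\gamma)P$ for a fixed $\gamma>0$. Any node can be assigned any data point. The PS sees no data and evaluates no gradients. The letters $C$ and $c$ denote positive constants that depend only on $\gamma$.

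### 3.2 Framework

An iteration consists of any number of *rounds*. In a round, the PS tosses coins and announces which node evaluates which gradients $\nabla\ell(w;x_i)$, at points $w$ of its choice. It also announces the encoders. Each node replies with a function of the gradients it evaluated in that round.

**Adversary.** After each announcement, the adversary chooses up to $s$ nodes and replaces their replies. It has unlimited computing power and knows the data and all coins tossed so far. It cannot predict future coins.

**Encoders.** Following [1], an encoder is *regular* if every number it sends has the form $\hat E(\langle a_1,g_1\rangle,\dots,\langle a_l,g_l\rangle)$, where $g_1,\dots,g_l$ are the node's gradients. The function $\hat E$ and the vectors $a_j$ are arbitrary, and may differ from one number to the next.

**Definition 1.** For $r_c\ge1$, an *$(N,r_c)$-algorithm* uses regular encoders, makes at most $N$ gradient evaluations per iteration, and receives at most $d/r_c$ numbers from each node per iteration. A *mechanism* is one iteration that estimates the sum of $B$ given gradients. Its *redundancy* is $N/B$.

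### 3.3 Redundancy bounds

How much can the adversary conceal? It would like to hide a few influential data points. But it can falsify only $s$ evaluations, and the PS can try to exhaust this budget by repeating its requests. The following game isolates the difficulty.

Let $8\le s\le N$ and $\eta=s/(8N)$. Each item of a finite set is *marked* independently with probability $\eta$. A player requests items adaptively, with repetition, at most $N$ times per iteration. After each request the adversary, who knows the marks, may *release* some items, which shows their marks to the player. The player may also *retire* items: it sees their marks and never requests them again. It learns nothing else. A request is *falsified* if its item is marked and is still unreleased after the adversary's move.

**Lemma 1.** *The adversary has a strategy that never falsifies more than $s$ requests in an iteration, and that releases at most $12T$ marked items in expectation over $T$ iterations.*

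A player who requests $N$ fresh items touches about $s/8$ marked ones, yet no player finds more than a constant number per iteration. This yields both lower bounds. In each, the adversary needs only $s$ nodes per iteration, rather than per round.

**Theorem 2.** *Let $N\ge\max\{s,r_c\}$ and $\ell(w;x)=\frac\mu2\|w\|^2-\langle x,w\rangle$. Fix an $(N,r_c)$-algorithm that outputs $\hat w$ after $T$ iterations, and let $w^*$ minimize $F$.*

*(a) If $n\ge CTN/s$, then for some data set satisfying (2) and some adversary,*
$$\mathbb E\|\hat w-w^*\|^2\ge \frac{c\,\sigma^2}{\mu^2T}\Big(\frac sN\Big)^{2-2/p}.$$
*This holds even if the messages are unrestricted.*

*(b) If $n\ge CTN/r_c$, then for some data set satisfying (2), with no adversary,*
$$\mathbb E\|\hat w-w^*\|^2\ge \frac{c\,\sigma^2}{\mu^2T}\cdot\frac{r_c}N.$$

On large data sets the worst-case error is therefore at least $c\rho\sigma^2/(\mu^2NT)$. This is $c\rho$ times the error of fault-free SGD with batch size $N$.

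**Theorem 3.** *Let $N\ge s$, $\rho_1=1+s(s/N)^{1-2/p}$, and $\epsilon^2\le c\min\{L\Delta,\rho_1\sigma^2/N\}$. Let $d$ and $n$ be sufficiently large. Consider an algorithm with $N$ evaluations per iteration and unrestricted messages. Suppose that it guarantees $\mathbb E\|\nabla F(\hat w)\|\le\epsilon$ after $T$ iterations, against every adversary, whenever (2) holds, $F$ is $L$-smooth, and $F(0)-\inf F\le\Delta$. Then*
$$T\ge c\,\rho_1\,\frac{L\Delta\sigma^2}{N\epsilon^4}.$$

### 3.4 Optimal coding scheme

Can these bounds be attained? We build a matching mechanism in three layers.

**Block codes and workers.** Suppose that $m$ nodes compute the same vector of length $l$, and that at most $e<m/2$ of them are corrupted. Solon's block code cuts the vector into pieces of length $m-2e$ and treats each piece as the coefficients of a polynomial. Each node evaluates these polynomials at its own point and sends $\lceil l/(m-2e)\rceil$ numbers. Reed–Solomon decoding recovers the vector.

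A *reliable group* is a set of more than $2s$ nodes that uses this code with $e=s$. Smaller committees, which we call *workers*, are cheaper but can be wrong.

**Lemma 4.** *For each integer $1\le h\le\gamma P$, the nodes can simulate $\lfloor P/h\rfloor$ workers, of which at most $\lfloor s/(100h)\rfloor$ are wrong in any round. Each worker has at most $Ch$ nodes, and each node serves in at most $C$ workers. If every worker reports a vector of length at most $l$, each node sends at most $C(l/h+1)$ numbers.*

**One stage.** We use the Johnson–Lindenstrauss lemma with limited independence [16]. There is a random matrix $\Phi$ with $O(\log 2B)$ rows such that, for each fixed $x\in\mathbb R^d$,
$$\tfrac12\|x\|^2\le\|\Phi x\|^2\le2\|x\|^2\quad\text{with probability at least }1-(2B)^{-5}. \tag{3}$$
Its entries are scaled $O(\log 2B)$-wise independent signs, so the PS announces it by a short seed.

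The stage below first forces a wrong partial sum to be backed by a false claim about a single gradient. It then reduces the number of surviving false claims to the order of the number of wrong workers. Finally it cancels their effect in expectation.

> **Algorithm 1: One stage.**
>
> **Input:** a nonempty set $J\subseteq[B]$, a center $o\in\mathbb R^d$, and $D\ge12f$ workers, of which at most $f\ge1$ are wrong in each round.
>
> 1. **Commit.** Split $J$ into $D'=\min\{D,|J|\}$ nonempty chunks $I_j$ of size at most $\lceil|J|/D\rceil$. Worker $j$ reports a claim $z_j$ for $g(I_j)$. Reject the $2f$ chunks with the largest $\|z_j/|I_j|-o\|$.
> 2. **Open.** Draw $\Phi$. Worker $j$ reports a claim $y_i$ for $\Phi g_i$, for each $i\in I_j$. Reject every chunk with $\sum_{i\in I_j}y_i\ne\Phi z_j$. Also reject the $2f$ chunks with the largest $\max_{i\in I_j}\|y_i-\Phi o\|$.
> 3. **Cross-check.** Shuffle $J$ uniformly and deal it cyclically to the $D$ workers, now called *checkers*. They report $\Phi g_i$ for their indices. Join a chunk to a checker if they disagree on some index. Take a maximal matching in this bipartite graph and reject the matched chunks.
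> 4. **Audit.** Call a chunk *accepted* if no rule rejected it, and call $i$ *false* if $y_i\ne\Phi g_i$. Draw $q=\lceil|J|/f\rceil$ independent uniform indices from $J$, and obtain their values $\Phi g_i$ from reliable groups. Let $H$ count the draws that are false and lie in accepted chunks.
> 5. **Correct.** Let $e_j=g(I_j)-z_j$, and let $\lambda_j$ be the number of false indices in $I_j$. The PS can learn both by having a reliable group report $g(I_j)$ and $(\Phi g_i)_{i\in I_j}$. It does so for at most two chunks.
>    - If $H>0$, let $j$ be the chunk of the first counted draw, and set $\xi=\frac{|J|H}{q}\cdot\frac{e_j}{\lambda_j}$. Otherwise set $\xi=0$.
>    - Draw a uniform chunk $j'$. Set $\xi'=D'e_{j'}$ if it is accepted and $\lambda_{j'}=0$. Otherwise set $\xi'=0$.
>
> **Output:** $u=\sum_{j\text{ accepted}}z_j+\xi+\xi'$, and the union $J'$ of the rejected chunks.

Each rejection rule is applied to all $D'$ chunks. If $D'\le2f$, all chunks are rejected.

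**Lemma 5.** *Always $|J'|\le8f\lceil|J|/D\rceil$. For every adversary, conditionally on the history before the stage,*
$$\mathbb E\,[u-g(J\setminus J')]=0,\qquad \mathbb E\|u-g(J\setminus J')\|^2\le Cf\,\tau_f(o).$$

**The full mechanism.** Euthyna has one integer parameter $1\le h\le P$. It uses as many disjoint reliable groups of size $\min\{P,3s+h\}$ as fit in the cluster, and divides their work evenly. Let $S\ge0$ be the least integer with $h(P/s)^S\ge\gamma s/100$.

If $S\ge1$, a reliable group first reports a uniformly random gradient of the batch, which becomes the center $o$. Set $J_0=[B]$. For $t=0,\dots,S-1$, run Algorithm 1 on $J_t$ with the workers of Lemma 4 for $h_t=2^th$, and call its output $(u_t,J_{t+1})$. An empty input gives $(0,\emptyset)$. Finally, reliable groups compute $g(J_S)$, and the PS returns $u=\sum_tu_t+g(J_S)$.

**Theorem 6.** *Let $d\ge P+\lceil hB/P\rceil\log_2(2B)$. For all $g_1,\dots,g_B\in\mathbb R^d$ and every adversary,*
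$$\mathbb E\,u=g,\qquad \mathbb E\|u-g\|^2\le C\,\frac sh\,\tau_{\lceil s/h\rceil},$$
*and $u=g$ if $h\ge s$. The encoders are linear. In every execution:*

- *there are $R=O(\log P/\log(P/s))$ rounds;*
- *at most $W=C(hB+s^2/h)$ gradients are evaluated, and at most $W/P+CR$ by any one node;*
- *each node sends at most $Cd/h$ numbers in total.*

The mechanism needs no bound on the gradients as input. The number of rounds is constant when $s\le P^{0.99}$, and logarithmic at worst. Since the output is unbiased, standard analyses of SGD apply unchanged.

**Theorem 7.** *Let $1\le r_c\le cP$, $N\ge CP$ and $d\ge P+(N/P)\log_2N$, and put $V=\rho\sigma^2/N$. With suitable $h$ and $B$, SGD with Euthyna is an $(N,r_c)$-algorithm. Under (2), its gradient estimates are conditionally unbiased with variance at most $CV$, against every adversary. Let $F$ be $L$-smooth.*

*(a) If $F$ is $\mu$-strongly convex and $\kappa=L/\mu$, suitable step sizes give*
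$$\mathbb E\|w_T-w^*\|^2\le\frac{(\kappa-1)^2\|w_0-w^*\|^2}{T^2}+\frac{CV}{\mu^2T}.$$

*(b) If $F(w_0)-\inf F\le\Delta$, then $O(L\Delta/\epsilon^2+L\Delta V/\epsilon^4)$ iterations give a point $\hat w$ with $\mathbb E\|\nabla F(\hat w)\|\le\epsilon$.*

Part (a) matches Theorem 2, whose instances have $\kappa=1$. Part (b) matches Theorem 3 whenever $r_c=O(\rho_1)$. The same bounds give the counterpart of $r=2s+r_c$ for a single batch.

**Corollary 8.** *Let $B\ge C$, $1\le r_c\le cP$ and $d\ge P+B\log_2(2B)$. Consider mechanisms with compression ratio $r_c$ that guarantee $\mathbb E\|u-g\|^2\le B\sigma^2$ whenever $(\frac1B\sum_i\|g_i-g/B\|^p)^{1/p}\le\sigma$. Their least possible redundancy is*
$$\Theta\Big(r_c+s\,B^{-\frac{p-2}{2p-2}}\Big).$$
*This is $\Theta(r_c+s)$ for $p=2$ and $\Theta(r_c+s/\sqrt B)$ for $p=\infty$.*

## 4 Conclusion

The trade-off $2s+r_c$ is one endpoint of the family (1). With only bounded variance, no interactive algorithm improves on Solon by more than a constant factor. With lighter tails, the cost of Byzantine nodes falls as the work per iteration grows. For bounded noise it is a constant factor exactly when $s=O(\sqrt N)$.

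---

**Outline.** Appendix A proves the results in the order in which they were stated. Appendix B discusses limitations.

## A Proofs

### A.1 Proof of Lemma 1

**The strategy.** Choose the integer $m\ge0$ with $2^m\le s/8<2^{m+1}$. Each iteration starts with empty lists $A_0,\dots,A_m$. The list $A_m$ is *open* and the others are *closed*.

When an unreleased item is requested for the $2^j$th time in the iteration, it is appended to $A_j$. Let $X_j$ be the number of marked items in $A_j$, and let $Y_j=X_j-2\eta|A_j|$. As soon as $Y_j>2(m-j)$, the list $A_j$ opens for the rest of the iteration. After each request, all items in open lists are released.

**Falsified requests.** Suppose an item has $w\ge1$ falsified requests in an iteration. These are its first $w$ requests, and $w<2^m$. For each $j\le\log_2w$, it entered $A_j$ and left that list closed. Charge $2^j$ to each such entry. These charges sum to at least $w$.

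At most $2\eta|A_j|+2(m-j)$ marked items enter $A_j$ and leave it closed, where $|A_j|$ is the final size. An item requested $w'$ times contributes at most $2w'$ to $\sum_j2^j|A_j|$, so this sum is at most $2N$. The number of falsified requests is therefore at most
$$4\eta N+\sum_{j<m}2^{j+1}(m-j)\le\frac s2+4\cdot2^m\le s.$$

**Released items.** Fix the player's coins. The *record* consists of the requests, retirements, openings, and marks shown so far.

Suppose item $i$ is marked, but is neither released nor retired. Removing its mark leaves the record unchanged. Indeed, every list that has contained $i$ has stayed closed, and lowering $X_j$ keeps it closed. No other list depends on the mark of $i$. Hence, given the record and the marks of all other items, an unreleased and unretired item is marked with probability at most $\eta$.

Fix an iteration and an index $j$. Use the filtration generated by the record and the marks of the items in $A_j$. The next item to enter $A_j$ is determined by the record, and is neither released nor retired. Since $(1+\eta)2^{-2\eta}\le1$, the process $2^{Y_j}$ is a supermartingale starting at $1$. By the maximal inequality, the maximum $Y_j^*$ over the iteration satisfies $\Pr(Y_j^*\ge v)\le2^{-v}$.

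Put $k=m-j$. We have $2\eta|A_j|\le2\eta N2^{-j}\le4\cdot2^k$. So the number of marked items released through $A_j$ is at most
$$(4\cdot2^k+Y_j^*)\,\mathbf 1\{Y_j^*\ge2k\}.$$
This includes $j=m$, because $Y_j^*\ge0$. Its expectation is at most $(4\cdot2^k+2k+2)4^{-k}$. The sum over $k\ge0$ is $8+\frac89+\frac83<12$. ∎

### A.2 Proof of Theorem 2

Here $\nabla\ell(w;x_i)=\mu w-x_i$ and $\mu w^*=\bar x$, the mean of the data. Condition (2) holds if $(\frac1n\sum_i\|x_i\|^p)^{1/p}\le\sigma/2$. It suffices to bound the error of estimating $\bar x$ on a random data set, counting only outcomes that satisfy (2). We fix the algorithm's coins and begin with (b).

**Part (b).** Let $M=\lceil8TN/r_c\rceil$. Draw $M$ independent points $v_a$ uniformly from the sphere of radius $\theta=\sigma/2$. Form the data set by repeating each at least $n/(2M)$ times.

Give the PS the values of all linear functionals used by the encoders. Each evaluation enters at most $d/r_c$ transmitted numbers. So the PS makes at most $Q=TNd/r_c$ adaptive linear measurements, each of a single $v_a$.

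Let $\Pi_a$ project onto the span of the functionals applied to $v_a$. By induction on the measurements, the residuals $v_a-\Pi_av_a$ are conditionally independent. Each is uniform on a sphere centered at $0$ in the kernel of $\Pi_a$.

A measurement made while $\Pi_a$ has rank at most $d/2$ therefore increases $\|\Pi_av_a\|^2$ by at most $2\theta^2/d$ in expectation. At most $2Q/d$ points end with a larger rank. Hence
$$\mathbb E\sum_a\|\Pi_av_a\|^2\le4Q\theta^2/d\le M\theta^2/2.$$
The expected conditional variance of $\bar x$ is then at least $(2M)^{-2}M\theta^2/2\ge c\sigma^2r_c/(TN)$.

**Part (a).** If $s<8$, apply the preceding argument with $r_c=1$, revealing all $d$ coordinates of each evaluation. This suffices because $(s/N)^{2-2/p}\le8/N$.

Now let $s\ge8$, $\eta=s/(8N)$, $M=48T$, and $n\ge32M/\eta$. Split $[n]$ into $M$ classes of size at least $n/(2M)$, and let $a(i)$ be the class of $i$. Draw marks $\omega_i\in\{0,1\}$ as in the game, and independent uniform signs $\chi_1,\dots,\chi_M$. For a fixed unit vector $v$, set
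$$x_i=A\,\omega_i\,\chi_{a(i)}\,v,\qquad A=\tfrac\sigma2(4\eta)^{-1/p}.$$
Let $\mathcal E$ be the event that there are at most $4\eta n$ marks. It implies (2), and $\Pr(\mathcal E)\ge3/4$ by Markov's inequality.

The adversary treats the evaluations of each round, in a fixed order, as requests in Lemma 1. It corrupts the nodes with falsified requests, and makes them encode $\mu w$ in place of those gradients. This takes at most $s$ nodes per iteration. Every unreleased index now yields $\mu w$. So for fixed signs, the algorithm is a player in the game.

Call a class *hidden* if none of its marked items is ever released. By Lemma 1, at most $M/4$ classes fail to be hidden in expectation. Let $Z_a$ be the number of marks in class $a$, and call the class *large* if $Z_a\ge\eta n/(4M)$. Since $\mathbb EZ_a\ge\eta n/(2M)\ge16$, Chebyshev's inequality shows that each class is large with probability at least $3/4$. Thus
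$$\mathbb E\big[\mathbf 1_{\mathcal E}\cdot\#\{\text{large hidden classes}\}\big]\ge\tfrac34M-\tfrac14M-\tfrac14M=\tfrac14M.$$

Flipping the sign of a hidden class leaves the whole execution unchanged. Condition on the marks, the set of hidden classes, and the other signs. Then $\hat w$ is fixed, while the hidden signs are independent and uniform. The conditional mean squared error is therefore at least $(A/n)^2\sum_{a\text{ hidden}}Z_a^2$. It follows that
$$\mathbb E\big[\mathbf 1_{\mathcal E}\|\mu\hat w-\bar x\|^2\big]\ge\frac M4\Big(\frac{A\eta}{4M}\Big)^2\ge\frac{c\,\sigma^2\eta^{2-2/p}}{T}.\qquad∎$$

### A.3 Proof of Theorem 3

We build a chain of $K$ levels. To pass a level, the algorithm must discover a constant fraction of its $M$ targets, and only marked data points reveal a target.

**The instance.** Write $w=M^{-1/2}(v_{k,a})_{k\in[K],a\in[M]}$, with blocks $v_{k,a}\in\mathbb R^D$ and $D=10KM(KMN+1)$. Any further coordinates are unused. Draw independent *targets* $\nu_{k,a}$ uniformly from the standard basis of $\mathbb R^D$, and put $y_{k,a}=v_{k,a}-\nu_{k,a}$.

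Fix a smooth nondecreasing function $\Psi$ that equals $0$ on $(-\infty,\frac12]$ and $1$ on $[\frac34,\infty)$. Let
$$\beta(y)=1-\Psi(3\|y\|^2),\qquad\varphi(y)=e^{-\|y\|^2/2},\qquad Q(v)=\tfrac12(\|v\|-1)_+^2.$$
Thus $\beta(y)=1$ for $\|y\|^2\le1/6$, and $\beta(y)=0$ for $\|y\|\ge1/2$. With $m_0=1$, define
$$m_k=\frac1M\sum_a\beta(y_{k,a}),\qquad \bar\varphi_k=\frac1M\sum_a\varphi(y_{k,a}),$$
$$\Gamma_k=\Psi(m_{k-1}),\qquad\Theta_k=1-\Psi\Big(3\sum_{j\ge k}m_j^2\Big).$$
Assign labels $a(i)\in[M]$ cyclically to the data indices. Give each pair $(i,k)$ an independent mark $\omega_{i,k}\sim\mathrm{Bernoulli}(\eta)$. Set
$$F_0=\frac1M\sum_{k,a}Q(v_{k,a})-\sum_k\Gamma_k\bar\varphi_k,$$
$$\ell(\cdot\,;x_i)=F_0-\sum_k\Gamma_k\Theta_k\Big(\frac{\omega_{i,k}}\eta\,\varphi(y_{k,a(i)})-\bar\varphi_k\Big).$$

**Smoothness and gap.** As functions of $w$, both $m_k$ and $\bar\varphi_k$ take values in $[0,1]$ and have gradients and Hessians of norm $O(1)$. The term $\Gamma_k\bar\varphi_k$ involves only levels $k-1$ and $k$. Summing separately over odd and even $k$ shows that $F_0$ is $O(1)$-smooth. Also $F_0(0)\le0$ and $F_0\ge-K$.

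**Large gradients.** Suppose $m_K<3/4$, and let $k$ be the first level with $m_k<3/4$. Then $\Gamma_k=1$, and at least $M/4$ blocks of level $k$ have $\|y\|^2>1/6$. In such a block,
$$M\nabla_{v}F_0=\nabla Q(v)+\lambda y,\qquad \lambda=\varphi(y)+6\Psi'(3\|y\|^2)\Psi'(m_k)\bar\varphi_{k+1}\ge\varphi(y),$$
where $\bar\varphi_{K+1}=0$. Since $\|\nu_{k,a}\|=1$, we have $\langle\nabla Q(v),y\rangle\ge0$. So the norm of this vector is at least $\max\{\|\nabla Q(v)\|,\varphi(y)\|y\|\}$.

If $\|v\|\ge2$, the first term is at least $1$. Otherwise $1/\sqrt6<\|y\|\le3$, and the second is bounded below. Summing over these blocks gives $\|\nabla_wF_0\|\ge2c_0$ for an absolute constant $c_0>0$.

**Noise.** If $\Gamma_k\neq0$ then $m_{k-1}>1/2$, so $\Theta_j=0$ for all $j<k$. Hence at each $w$, at most one product $\Gamma_k\Theta_k$ is nonzero. The other products attain their minimum there, so their gradients vanish too.

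The gradients of the $m_j$ are mutually orthogonal, and $\nabla\Theta_k=0$ unless $\sum_{j\ge k}m_j^2\le1/4$. So $\|\nabla(\Gamma_k\Theta_k)\|=O(1)$. For a level $k$ that depends on $w$ but not on $i$, we obtain
$$\|\nabla\ell(w;x_i)-\nabla F_0(w)\|\le C\big(1+\omega_{i,k}\sqrt M/\eta\big).$$

The difference $F-F_0$ is a linear combination of the $KM$ functions $\Gamma_k\Theta_k\varphi(y_{k,a})$. These are bounded, along with their first two derivatives. The coefficients tend to $0$ in probability as $n\to\infty$. So for large $n$, with probability at least $0.9$, each level has at most $2\eta n$ marks and the following all hold for an absolute constant $C_0$:

- $F$ is $C_0$-smooth, and $F(0)-\inf F\le2K$;
- $\|\nabla F(w)\|\ge c_0$ whenever $m_K(w)<3/4$;
- condition (2) holds with $C_0\sqrt M\,\eta^{1/p-1}$ in place of $\sigma$.

Call such an instance *valid*.

**Slow progress.** Let $s\ge8$, $\eta=s/(8N)$ and $T\le KM/480$. The adversary keeps a current level $k$, initially $1$. It treats an evaluation at index $i$ as a request for the item $(i,k)$ in Lemma 1. It answers a falsified request as if $\omega_{i,k}=0$.

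A target is *known* if its level is below $k$, or if it is $\nu_{k,a(i)}$ for a released marked item $(i,k)$. After a request is answered, if more than $M/4$ targets of level $k$ are known, all items of that level are retired and $k$ increases by one. The process stops if $k$ exceeds $K$.

Call a point *safe* if $\|y_{j,a}\|>1/2$ for every unknown target $\nu_{j,a}$. Near a safe point, $m_k\le1/4$ and $m_j=0$ for $j>k$. So $\Theta_k=1$, and $\Gamma_j=0$ for $j>k$. The terms $\Gamma_k\bar\varphi_k$ cancel in $\ell(\cdot\,;x_i)$. The only remaining term that can involve an unknown target or an unseen mark is
$$-\Gamma_k\,\frac{\omega_{i,k}}\eta\,\varphi(y_{k,a(i)}).$$
It is absent from the answer unless $(i,k)$ is marked and released, in which case its target becomes known. Thus, at safe points, the answer is given by a formula in the known targets and the marks shown to the player.

Consider the idealized run that uses this formula at every point. For fixed targets and coins, it is a player in the game. Moreover, given its past, each unknown target is still uniform.

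A ball of radius $1/2$ contains at most one basis vector. So each query, and the output, is unsafe with probability at most $KM/D$. With probability at least $0.9$ all of them are safe, and then the real and idealized runs coincide.

Passing all $K$ levels requires more than $KM/4$ released marked items. By Lemma 1 and Markov's inequality, this has probability at most $48T/(KM)\le0.1$. Otherwise a safe output has $m_K\le1/4$. Altogether, with probability at least $0.7$ the instance is valid and $\|\nabla F(\hat w)\|\ge c_0$.

The same conclusion holds with $\eta=1$ and no adversary when $T\le KM/(4N)$. In that case each request simply releases its item.

**Scaling.** Replace $\ell(w;x_i)$ by $\alpha\theta\,\ell(w/\theta;x_i)$, with $\alpha=2\epsilon/c_0$ and $\theta=C_0\alpha/L$. For a small absolute constant $c_1$, take
$$K=\lfloor c_1L\Delta/\epsilon^2\rfloor,\qquad M=\lfloor c_1\sigma^2\eta^{2-2/p}/\epsilon^2\rfloor.$$
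Valid instances then satisfy all hypotheses of the theorem. For $T$ in the ranges above, one of them has $\mathbb E\|\nabla F(\hat w)\|\ge1.4\epsilon$.

If $s\ge8$ and $\rho_1\ge2$, use $\eta=s/(8N)$ to obtain $T>KM/480$. Otherwise $\rho_1\le9$, and $\eta=1$ gives $T>KM/(4N)$. The assumption on $\epsilon$ ensures $K,M\ge1$, so both cases give the stated bound. ∎

### A.4 Proof of Lemma 4

Form $D=\lfloor P/h\rfloor$ disjoint blocks of $h$ nodes. For a constant $k_0$ depending only on $\gamma$, there is a $k_0$-regular multigraph on the blocks whose normalized adjacency matrix $A$ has all nontrivial eigenvalues at most $\gamma/40$ in absolute value. A power of a constant-degree expander suffices [20].

Worker $a$ consists of the nodes in the blocks adjacent to $a$, counted with multiplicity. It has $k_0h$ seats, and each node fills at most $k_0$ seats. It uses the block code with $e=\lfloor(\frac12-\frac\gamma4)k_0h\rfloor$, and its report is taken to be $0$ if decoding fails. Since $k_0h-2e\ge\gamma k_0h/2$, the communication bound follows.

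Let $x_b\in[0,1]$ be the corrupted fraction of block $b$. Then $\|x\|^2\le s/h$. Since $Dh\ge(1-\gamma)P$, the mean $\bar x$ is at most $(\frac12-\gamma)/(1-\gamma)\le\frac12-\frac\gamma2$. Worker $a$ can be wrong only if $(Ax)_a>\frac12-\frac\gamma4$. The number of such workers is at most
$$\frac{\|Ax-\bar x\mathbf 1\|^2}{(\gamma/4)^2}\le\frac{(\gamma/40)^2\,s/h}{(\gamma/4)^2}=\frac s{100h}.\qquad∎$$

### A.5 Proof of Lemma 5

**Rejections.** The two ranking rules reject at most $4f$ chunks. A chunk fails the sum test only if its worker was wrong in step 1 or step 2, which accounts for at most $2f$ more.

Every edge in step 3 meets a chunk reported wrongly in step 2 or a checker that is wrong in step 3. So the matching has at most $2f$ edges. At most $8f$ chunks are rejected in total.

**Few false indices survive.** Let $\Lambda$ be the number of false indices in accepted chunks. We claim that, conditionally on steps 1 and 2,
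$$\mathbb E(\Lambda+f)^2\le Cf^2. \tag{4}$$
This is immediate if $|J|\le12f$, so assume otherwise.

Take a false index in an accepted chunk. Its checker is either wrong or joined to that chunk. In the second case the checker is matched, since the chunk is unmatched and the matching is maximal. So all $\Lambda$ indices were dealt to a set of at most $3f$ checkers.

Any $3f$ checkers hold at most $3f(|J|/D+1)\le|J|/2$ positions. Fix $l$ indices and reveal their positions one by one. Let $Y$ be the number of checkers reached so far. While $Y\le3f$, the next index reaches a new checker with probability at least $1/2$. So each step multiplies the expectation of $2^{-Y}\mathbf 1\{Y\le3f\}$ by at most $3/4$. At the end, $\Pr(Y\le3f)\le8^f(3/4)^l$.

At most $f$ chunks contain false indices, and they are fixed before the shuffle. A union bound over their subsets gives $\Pr(\Lambda\ge l)\le16^f(3/4)^l$. This implies (4).

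**Unbiasedness.** Condition on steps 1–3. All sums over $j$ below range over accepted chunks.

The count $H$ is binomial with parameters $q$ and $\Lambda/|J|$. Given any positive value of $H$, the first counted draw lies in chunk $j$ with probability $\lambda_j/\Lambda$. Using $\mathbb EH^2\le(\mathbb EH)^2+\mathbb EH$ and $|J|/q\le f$, we get
$$\mathbb E\,\xi=\sum_{j:\lambda_j>0}e_j,\qquad\mathbb E\|\xi\|^2\le(\Lambda+f)\sum_{j:\lambda_j>0}\frac{\|e_j\|^2}{\lambda_j}. \tag{5}$$
Also $\mathbb E\,\xi'=\sum_{j:\lambda_j=0}e_j$. Hence
$$u-g(J\setminus J')=\xi+\xi'-\sum_je_j$$
has conditional mean zero, and its second moment is at most $\mathbb E\|\xi+\xi'\|^2$.

**Variance.** Write $\tau=\tau_f(o)$. The vectors $g_i-o$ and the errors of all chunks number at most $2B$, and they are fixed before $\Phi$ is drawn. Let $\mathcal G$ be the event that they all satisfy the inequalities in (3). Then $\Pr(\mathcal G^c)\le(2B)^{-4}$. If no chunk is accepted, then $\xi=\xi'=0$, so suppose that some chunk is.

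Assume $\mathcal G$. Among the $2f$ chunks rejected by rank in step 2, at least $f$ were reported correctly in that step. Each contains an index $i'$ with $\|y_i-\Phi o\|^2\le2\|g_{i'}-o\|^2$ for every $i$ in an accepted chunk. Averaging over $f$ such distinct indices gives $\|y_i-\Phi o\|^2\le2\tau/f$.

For an accepted chunk, $\Phi e_j$ is the sum of $\Phi g_i-y_i$ over its false indices. By (3) and Cauchy–Schwarz,
$$\|e_j\|^2\le8\lambda_j\sum_{i\in I_j\text{ false}}\big(\|g_i-o\|^2+\tau/f\big).$$
In particular $\xi'=0$. Any $\Lambda$ of the values $\|g_i-o\|^2$ sum to at most $\lceil\Lambda/f\rceil\tau$. So the second moment in (5) is at most $16(\Lambda+f)^2\tau/f$. By (4), the event $\mathcal G$ contributes at most $Cf\tau$.

It remains to treat $\mathcal G^c$. One of the chunks rejected by rank in step 1 was reported correctly. So every accepted chunk has $\|z_j/|I_j|-o\|\le\sqrt\tau$, and thus $\|e_j\|\le2B\sqrt\tau$. Hence $\|\xi+\xi'\|\le4B^2\sqrt\tau$ always, and $\mathcal G^c$ contributes at most $\tau$. ∎

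### A.6 Proof of Theorem 6

A reliable group has $m=\min\{P,3s+h\}$ nodes, and $m-2s\ge\gamma(s+h)$. So it reports a vector of length $l$ with $O(l/(s+h)+1)$ numbers per node.

If $S=0$, then $h\ge\gamma s/100$ and $m=O(h)$. The sum is computed exactly in one round, within the stated costs. This case includes $h\ge s$.

Now let $S\ge1$, so that $m\le4s$. For $t<S$ we have $h_t\le h(P/s)^t<\gamma s/100$. Thus Lemma 4 applies, with
$$D_t\ge\frac P{2h_t},\qquad\frac s{200h_t}\le f_t\le\frac s{100h_t}.$$
In particular $f_t\ge1$ and $D_t\ge12f_t$. The same bound on $h(P/s)^{S-1}$ gives $S\le s/h$ and $S\le\log P/\log(P/s)$. There are at most $5S+2$ rounds.

**Error.** We have $u-g=\sum_t\big(u_t-g(J_t\setminus J_{t+1})\big)$. By Lemma 5 the terms are martingale differences. So $\mathbb Eu=g$, and
$$\mathbb E\|u-g\|^2\le C\sum_tf_t\,\mathbb E\tau_{f_t}(o)\le C\,\frac sh\,\mathbb E\tau_{\lceil s/h\rceil}(o).$$
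For any $v$ and $k$,
$$\mathbb E\tau_k(o)\le2\tau_k(v)+2\min\{k,B\}\,\mathbb E\|o-v\|^2\le4\tau_k(v),$$
because $o$ is a uniformly random gradient of the batch. This proves the error bound.

**Cost.** By Lemma 5, $|J_{t+1}|\le\frac s{4P}|J_t|+\frac s{4h_t}$. Since $s/P\le1/2$, induction gives
$$|J_t|\le\Big(\frac s{4P}\Big)^tB+\frac s{h_t},\qquad\text{and so}\qquad h_t|J_t|\le4^{-t}hB+s.$$
The chunks of stage $t$ have size at most $b_t=2h_t|J_t|/P+1$.

Steps 1–3 use $O(h_t|J_t|)$ evaluations. Step 4 uses at most $4sq$, and step 5 at most $8sb_t$. Each of these is $O(h_t|J_t|+s)$, and each node performs $O(b_t)$ evaluations. Summing over stages gives $O(hB+sS)=O(hB+s^2/h)$.

The center costs at most $4s$ evaluations. The last round costs at most $4s|J_S|=O(hB+s^2/h)$, by the choice of $S$, and is divided evenly. This proves the total and per-node bounds on evaluations.

In stage $t$, every worker or reliable group reports a vector of length $O(d+b_t\log2B)$ per round. This is $O(d)$ by the assumption on $d$. Since $h_t<s\le d$, each node sends $O(d/h_t)$ numbers. The sum over all stages and the two remaining rounds is $O(d/h)$. Every message is linear in the gradients. ∎

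### A.7 Proof of Theorem 7

Let $C_1\ge1$ be the constant in Theorem 6. Assume $N\ge2C_1P$ and $r_c\le P/C_1$. Take
$$h=\min\{P,\lceil2C_1\rho\rceil\},\qquad B=\lfloor N/(2C_1h)\rfloor\ge N/(4C_1h).$$
Then $C_1hB\le N/2$. Also $C_1s^2/h\le N/2$: this follows from $s\le P$ if $h=P$, and from $\rho\ge s^2/N$ otherwise. Since $h\ge C_1r_c$, each node sends at most $d/r_c$ numbers. The condition on $d$ in Theorem 6 holds because $\lceil hB/P\rceil\le N/P$ and $2B\le N$.

At each iterate $w$, sample $B$ indices independently and uniformly, and use $u/B$ as the gradient estimate. It is conditionally unbiased. Hölder's inequality gives, for any $v$,
$$\tau_k\le k^{1-2/p}\Big(\sum_i\|g_i-v\|^p\Big)^{2/p}. \tag{6}$$
If $h\ge s$ the mechanism adds no error. Otherwise $\lceil s/h\rceil\le2s/h$. Taking $v=\nabla F(w)$ and applying Jensen's inequality, we obtain
$$\mathbb E\|u/B-\nabla F(w)\|^2\le\frac{\sigma^2}B+2C_1\sigma^2\Big(\frac s{hB}\Big)^{2-2/p}\le CV.$$

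For (a), use the step size $\theta_t=1/(\mu(t+\kappa-1))\le1/L$ in iteration $t\ge1$. An exact gradient step multiplies the distance to $w^*$ by at most $1-\mu\theta_t$. So $a_t=\mathbb E\|w_t-w^*\|^2$ satisfies
$$(t+\kappa-1)^2a_t\le(t+\kappa-2)^2a_{t-1}+CV/\mu^2.$$
Summing over $t$ proves (a).

For (b), we use the bound of [21]. With conditionally unbiased estimates of variance $O(V)$ and a suitable constant step size, a random iterate satisfies $\mathbb E\|\nabla F(\hat w)\|^2=O(L\Delta/T+\sqrt{L\Delta V/T})$. ∎

### A.8 Proof of Corollary 8

Let $\alpha=\frac{p-2}{2p-2}\in[0,\frac12]$.

For the upper bound, take $h=\min\{P,\lceil2C_1(r_c+sB^{-\alpha})\rceil\}$. Then $h\ge C_1r_c$, which gives the compression ratio. Also $s^2/h\le hB$, so the redundancy is $O(h)$. If $h\ge s$ there is no error. Otherwise Theorem 6 and (6) bound the error by $2C_1(s/h)^{2-2/p}B^{2/p}\sigma^2\le B\sigma^2$.

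For the lower bound, let the redundancy be $r$. Apply Theorem 2 with $T=1$, $n=B$, $\mu=1$ and $N=\max\{rB,s,\lceil r_c\rceil\}$. The mechanism estimates the mean with squared error at most $\sigma^2/B$.

Part (a) gives either $B<CN/s$ or $1/B\ge c(s/N)^{2-2/p}$. In both cases $N\ge c\,sB^{1-\alpha}$. Part (b) likewise gives $N\ge c\,r_cB$. For $B\ge C$ these bounds exceed $s$ and $\lceil r_c\rceil$, so $N=rB$. Dividing by $B$ finishes the proof. ∎

## B Potential Limitations of Euthyna

The results are theoretical. The constants are not optimized, and we report no experiments. Like Solon, Euthyna assumes that honest nodes compute identical gradients on identical inputs, and it counts only communication to the PS. It also needs several rounds per iteration and the freedom to assign any data point to any node.

Two questions about the compression term remain open. Theorem 2(b) is proved for regular encoders, as is the bound in [1], and we do not know whether it holds for arbitrary encoders with a bit budget. For nonconvex objectives, we do not know whether the factor $r_c$ in Theorem 7(b) is necessary when $r_c\gg\rho_1$. The Byzantine term is tight in both settings, for all encoders.
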